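# A CONVERGENCE CRITERION FOR THE GENERAL VISCOSITY METHOD WITH DELAYED QUASI-NONEXPANSIVE SET-VALUED MAPPINGS

Claude

*Autonomous unpublished manuscript*

We study the viscosity scheme of Eslamian and Nourouzi when each mapping may be evaluated at an earlier iterate, with no bound on the delay. The weights are bounded away from zero. The finitely many set-valued mappings are quasi-nonexpansive, single-valued at their fixed points and jointly demiclosed, and they have a common fixed point. We find a condition on steps, weights and delays that is necessary and sufficient for strong convergence for all such families in all Hilbert spaces. Without delays, it gives the theorem of Eslamian and Nourouzi. For steps $(n+2)^{-\alpha}$, $0<\alpha\le1$, and a constant weight $\beta$ on the current iterate, all delays up to $\kappa\log(n+2)$ are tolerated exactly when $\kappa<\alpha/\log(1/\beta)$. A lag of order $n^\nu$, $0<\nu<1$, that is constant on dyadic blocks is tolerated exactly when $2\nu<\alpha\le1-\nu$.

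**Keywords:** Variational inequality, Viscosity approximation, Quasi-nonexpansive set-valued mapping, Asynchronous iteration, Extremal length.

**MSC2010:** 47H09, 47H10, 47J25, 65Y05

## 1. Introduction

Let $H$ be a real Hilbert space and let $A$ be a bounded linear operator on $H$ with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$, where $\overline\gamma>0$. Let $f:H\to H$ be a contraction with constant $b\in(0,1)$, and let $0<\gamma<\overline\gamma/b$. Since $A-\gamma f$ is Lipschitz and strongly monotone, every nonempty closed convex set $\mathcal F$ contains exactly one point $q$ with

$$\langle (A-\gamma f)q,\,x-q\rangle\ge0,\qquad(x\in\mathcal F).\tag{1.1}$$

If $A$ is self-adjoint and $\gamma f=h'$, then $q$ minimizes $\frac12\langle Ax,x\rangle-h(x)$ on $\mathcal F$.

For the fixed point set of a nonexpansive mapping, iterative methods for (1.1) were developed by Moudafi [1], Xu [2], and Marino and Xu [3]. Maingé [4] treated viscosity approximation for quasi-nonexpansive mappings. Eslamian and Nourouzi [5] considered compact-valued mappings $T_1,\dots,T_m$ and the process

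$$y_n=b_{n,0}x_n+\sum_{i=1}^m b_{n,i}z_{n,i},\qquad x_{n+1}=a_n\gamma fx_n+(I-a_nA)y_n.\tag{1.2}$$

Here $z_{n,i}\in P_{T_i}x_n$, the set of points of $T_ix_n$ nearest to $x_n$. Their Theorem 2.1 assumes that there is a common fixed point, that each $P_{T_i}$ is quasi-nonexpansive with $I-P_{T_i}$ demiclosed at zero, and that the weights are bounded away from zero. It gives $x_n\to q$ whenever $a_n\to0$ and $\sum a_n=\infty$. More general principles, for sequences of strongly quasi-nonexpansive operators, are due to Aoyama and Kohsaka [6] and to Cegielski, Reich and Zalas [7].

These results apply the mappings to the current iterate. If the $T_i$ are evaluated by separate processors and the iteration does not wait for them, then $z_{n,i}$ comes from an older iterate. The closest earlier scheme known to us is that of Elsner, Koltracht and Neumann [8], for paracontractions in finite dimensions with bounded delays and no viscosity term. In Hilbert space, weak convergence with bounded delays is proved for nonexpansive mappings in [9, 10]. The splitting methods of [11], one of which converges strongly, also use bounded delays. Unbounded delays are allowed in [12], where convergence is weak and the steps are restricted in terms of the delays, and in [13] for proximal gradient steps.

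In this paper we determine exactly which steps, weights and delays preserve the conclusion of [5]. We keep the lower bound on the weights and work with the admissible families of Definition 1.1, which include those of [5]. Theorem 2.1 shows that convergence for all these families is equivalent to two conditions on a scalar random walk. No monotonicity or regularity of the parameters is assumed. The necessity statement concerns the whole class, and its proof uses an infinite-dimensional space. We know of no earlier criterion of this kind for a delayed viscosity method.

Corollary 1 shows that bounded delays require nothing beyond the assumptions of [5]. Corollaries 2 and 3 give the two thresholds stated in the abstract. Theorem 2.3 shows that the second condition can be weakened to $a_n\to0$ for two smaller classes of mappings.

We now collect the tools we need. The set $C\subset H$ is nonempty, closed and convex, $P_C$ is the metric projection onto it, and $K(C)$ is the family of its nonempty compact subsets. We write $\rightharpoonup$ for weak convergence and $F(T)=\{x:x\in Tx\}$.

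**Lemma 1.** (see [5, Lemma 2]) *If $\alpha_i\ge0$ and $\sum_{i=0}^m\alpha_i=1$, then for $x_0,\dots,x_m\in H$,*
$$\Big\|\sum_i\alpha_ix_i\Big\|^2=\sum_i\alpha_i\|x_i\|^2-\sum_{i<j}\alpha_i\alpha_j\|x_i-x_j\|^2.$$

**Lemma 2.** ([14]) *Let $U:H\to H$ be nonexpansive with $F(U)\ne\emptyset$, and let $u\in H$. The solution of $\xi_t=tu+(1-t)U\xi_t$ converges strongly to $P_{F(U)}u$ as $t\downarrow0$.*

The next fact is a case of the local limit theorem.

**Lemma 3.** ([15, Section 3.5]) *Let $G_r$ be a sum of $r$ independent variables with law $(1-\beta)\beta^k$, $k\ge0$, where $0<\beta<1$. For each $M>0$ there is $c_M>0$ such that, for all large $r$, $\Pr(G_r=k)\ge c_M/\sqrt r$ for every integer $k$ with $|k-r\beta/(1-\beta)|\le M\sqrt r$.*

**Definition 1.1.** A family $T_1,\dots,T_m:C\to K(C)$ is *admissible* if $\mathcal F=\bigcap_iF(T_i)\ne\emptyset$ and:

(i) $\|z-p\|\le\|x-p\|$ for all $i$, $x\in C$, $z\in T_ix$ and $p\in F(T_i)$;

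(ii) (joint demiclosedness) $p\in\mathcal F$ whenever, for every $i$, there is a sequence $v_k^i\rightharpoonup p$ in $C$ with $\operatorname{dist}(v^i_k,T_iv^i_k)\to0$.

Every selection of $T_i$ is then quasi-nonexpansive with fixed point set $F(T_i)$, so $\mathcal F$ is closed and convex. Condition (ii) holds if each $I-T_i$ is demiclosed at zero. Under the hypotheses of [5, Theorem 2.1] the family $P_{T_1},\dots,P_{T_m}$ is admissible, because $F(P_{T_i})=F(T_i)$ and $P_{T_i}p=\{p\}$ on this set.

**Definition 1.2.** A *schedule* consists of numbers $a_n\in(0,1)$, weights $b_{n,i}\ge c>0$ with $\sum_{i=0}^mb_{n,i}=1$, and integers $0\le\sigma(n,i)\le n$ with $\sigma(n,0)=n$. Here $n\ge0$, $m\ge1$ and $0\le i\le m$. The *delay* at step $n$ is $\tau_n=\max_i(n-\sigma(n,i))$.

## 2. General iterative process with delays

Given a schedule, an admissible family and $x_0\in C$, we consider

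$$\begin{cases}y_n=b_{n,0}x_n+\sum_{i=1}^mb_{n,i}z_{n,i},\qquad z_{n,i}\in T_ix_{\sigma(n,i)},\\ x_{n+1}=P_C\big(a_n\gamma fx_n+(I-a_nA)y_n\big).\end{cases}\tag{2.1}$$

The projection keeps the iterates in the domain of the mappings. It has no effect if they stay there anyway, as they must for (1.2) to be defined.

We call a schedule *convergent* if $x_n$ converges strongly to the solution $q$ of (1.1) for all $H,C,A,f,\gamma$ as above, all admissible families, all $x_0$ and all choices of the $z_{n,i}$.

For a real sequence $\{s_n\}$ write $\widehat s_n=\sum_{i=0}^mb_{n,i}s_{\sigma(n,i)}$. Put $\beta_n=(1-a_n)b_{n,0}$, so that $0<\beta_n\le1-c$.

For $N\ge0$, start a random walk at $N-1$. At a site $n\ge0$ it is killed with probability $a_n$. If it survives, it chooses $i\in\{0,\dots,m\}$ with probability $b_{n,i}$ and moves to $\sigma(n,i)-1$. It stops at $-1$. Let $w_N(n)$ be the probability that it visits $n$, and set

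$$\rho_N=w_N(-1),\qquad\mu_N(E)=\sum_{n\in E}w_N(n)a_n,\qquad(E\subset\mathbb N_0).$$

Thus $w_N(n)=0$ for $n\ge N$, and $\mu_N(\mathbb N_0)=1-\rho_N$. Sums over $n$ run over $\mathbb N_0$ unless indicated otherwise.

For $1\le i\le m$, call a finite interval $J\subset\mathbb N_0$ *$i$-complete* if it contains both $n$ and $\sigma(n,i)$ for some $n$. For a nonnegative sequence $\Delta$ write $\Delta(J)=\sum_{n\in J}\Delta_n$, and define

$$\operatorname{mod}_{N,i}(E)=\inf\Big\{\sum_nw_N(n)\Delta_n^2:\ \Delta(J)\ge1\text{ for every $i$-complete $J$ that meets }E\Big\}.$$

This is the reciprocal of a discrete extremal length, a notion due to Duffin [16]. Our two conditions are the following.

**(D1)** $\rho_N\to0$.

**(D2)** For every $1\le i\le m$ and $K>0$, $\ \sup\{\mu_N(E):\operatorname{mod}_{N,i}(E)\le K\}\to0$ as $N\to\infty$.

Condition (D2) implies $a_n\to0$, since the set $\{N-1\}$ has modulus at most $1$ and $\mu_N$-measure $a_{N-1}$.

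**Lemma 4.** (i) *If $s_{n+1}\le(1-a_n)\widehat s_n+h_n$ for all $n$, then $s_N\le\rho_Ns_0+\sum_nw_N(n)h_n$. The same holds with both inequalities reversed.*

(ii) *$w_N(n-1)\ge\beta_nw_N(n)$ for $n\ge0$.*

(iii) *Suppose that (D1) holds and $a_n\to0$. Then $w_N(n)\to0$ for each fixed $n$, and $\sigma(n,i)\to\infty$ for each $i$. Moreover, $\sum_nw_N(n)a_nh_n\to0$ whenever $h_n\to0$.*

*Proof.* Part (i) follows by induction on $N$, conditioning on the first move. Part (ii) holds because the choice $i=0$ leads from $n$ to $n-1$.

By (ii), $w_N(n)\le\rho_N/(\beta_0\cdots\beta_n)$. This gives the first claim of (iii), and also the last one, since $\mu_N(\mathbb N_0)\le1$. Finally,
$$\rho_{n+1}=(1-a_n)\widehat\rho_n\ge(1-a_n)c\,\rho_{\sigma(n,i)}.$$
As every $\rho_k$ is positive, $\sigma(n,i)\to\infty$. □

The following is a delayed version of the sequence lemma of Xu [2].

**Lemma 5.** *Suppose that (D1) holds and $a_n\to0$. Let $0\le\lambda_0<\lambda$, and let $\{s_n\}$ and $\{h_n\}$ be bounded nonnegative sequences such that*
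$$s_{n+1}\le(1-\lambda a_n)\widehat s_n+a_n(\lambda_0s_n+h_n)$$
*for all large $n$. Then*
$$\limsup_ns_n\le\frac{\max\{\lambda,1\}}{\lambda-\lambda_0}\,\limsup_N\sum_nw_N(n)a_nh_n.$$

*Proof.* Put $\Lambda=\max\{\lambda,1\}$, take $L>\limsup s_n$, and let $M=(\Lambda-\lambda+\lambda_0)L/\Lambda$. For large $n$ we have $s_n,\widehat s_n\le L$ and $\Lambda a_n\le1$. Hence
$$s_{n+1}-M\le(1-\Lambda a_n)(\widehat s_n-M)+a_nh_n.$$
So $t_n=\max\{s_n-M,0\}$ satisfies $t_{n+1}\le(1-a_n)\widehat t_n+a_nh_n$ for large $n$. Apply Lemma 4(i). The finitely many exceptional indices contribute $o(1)$ by Lemma 4(iii), and therefore
$$\limsup_n s_n\le M+\limsup_N\sum_nw_N(n)a_nh_n.$$
Now let $L\downarrow\limsup s_n$. □

For a sequence generated by (2.1), we use the notation
$$v=\gamma fq-Aq,\qquad s_n=\|x_n-q\|^2,\qquad d_n=\max_{1\le i\le m}\|z_{n,i}-x_n\|,\qquad g_n=\langle v,y_n-q\rangle.$$

**Lemma 6.** *Let $a_n\to0$. Then the sequences in (2.1) are bounded, $\|x_{n+1}-y_n\|=O(a_n)$, and*
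$$\sup_N\sum_nw_N(n)d_n^2<\infty.\tag{2.2}$$
*Moreover, with $\lambda=2\overline\gamma-\gamma b>\gamma b$, we have for large $n$*
$$s_{n+1}\le(1-\lambda a_n)\widehat s_n+a_n\big(\gamma b\,s_n+2g_n+O(a_n)\big).\tag{2.3}$$

*Proof.* Lemma 1 and Definition 1.1(i) give
$$\|y_n-q\|^2\le\widehat s_n-c^2d_n^2.\tag{2.4}$$
Fix $\gamma'\in(\gamma b,\overline\gamma)$. Since $\|I-a_nA\|^2\le1-2\overline\gamma a_n+\|A\|^2a_n^2$, we have $\|I-a_nA\|\le1-\gamma'a_n$ for large $n$. With $M_n=\max_{k\le n}\|x_k-q\|$, it follows that
$$\|x_{n+1}-q\|\le\big(1-(\gamma'-\gamma b)a_n\big)M_n+a_n\|v\|\le\max\Big\{M_n,\frac{\|v\|}{\gamma'-\gamma b}\Big\}$$
for large $n$. This proves boundedness.

As $y_n\in C$, we get $\|x_{n+1}-y_n\|\le a_n\|\gamma fx_n-Ay_n\|=O(a_n)$. By (2.4), there is therefore a constant $K$ such that
$$s_{n+1}\le(1-a_n)\widehat s_n-c^2d_n^2+Ka_n,\qquad(n\ge0).$$
Lemma 4(i) yields $c^2\sum_nw_N(n)d_n^2\le s_0+K$, which is (2.2). Finally,
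$$\begin{aligned}s_{n+1}&\le\|y_n-q\|^2+2a_n\langle\gamma(fx_n-fq)-A(y_n-q)+v,\,y_n-q\rangle+O(a_n^2)\\&\le(1-\lambda a_n)\|y_n-q\|^2+a_n(\gamma b\,s_n+2g_n)+O(a_n^2),\end{aligned}$$
and (2.3) follows from (2.4). □

The next lemma gives simple tests for the two conditions. We write $B_j=[2^j,2^{j+1})\cap\mathbb N$.

**Lemma 7.** (i) *If $\{\tau_n\}$ is bounded, $a_n\to0$ and $\sum a_n=\infty$, then (D1) holds.*

(ii) *Let $\{a_n\}$ be nonincreasing and $\tau_n\le\tau_n^*$, where $\{\tau^*_n\}$ is nondecreasing and $\tau_n^*=o(n)$. If $\sum a_n/(1+\tau_n^*)=\infty$, then (D1) holds.*

(iii) *Put $\pi_n=\prod_{n-\tau_n<k\le n}\beta_k$. If (D1) holds and $a_n(1+\tau_n)^3/\pi_n\to0$, then (D2) holds.*

*Proof.* (i) Let $\tau=\max\tau_n$ and $\beta_*=\inf\beta_n>0$. A walk that reaches $-1$ visits $[k,k+\tau]$ for every $0\le k<N$. By Lemma 4(ii), $\rho_N\le(\tau+1)\beta_*^{-\tau}w_N(k)$. Multiplying by $a_k$ and summing gives $\rho_N\sum_{k<N}a_k\le(\tau+1)\beta_*^{-\tau}$.

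(ii) For large $j$, no move from a site $n\ge2^{j+2}$ lands below $2^{j+1}$. Hence, if $N\ge2^{j+1}$, every path from $N-1$ to $-1$ has at least $\lfloor2^j/(1+\tau^*_{2^{j+2}})\rfloor$ sites in $B_j$. At each of them the killing probability is at least $a_{2^{j+2}}$. By Cauchy condensation, $\sum_j2^ja_{2^{j+2}}/(1+\tau^*_{2^{j+2}})=\infty$. So the survival probability tends to zero.

(iii) Let $\Delta$ be a competitor in the definition of $\operatorname{mod}_{N,i}(E)$, and let $n\in E$. The interval $J=[n-\tau_n,n]$ is $i$-complete, so
$$1\le(1+\tau_n)\sum_{k\in J}\Delta_k^2\le(1+\tau_n)^3\sum_{k\in J}\frac{\Delta_k^2}{(1+n-k)^2}.$$
Also $w_N(n)\le w_N(k)/\pi_n$ for $k\in J$. Multiply by $w_N(n)a_n$ and sum over $n\in E$ with $n\ge n_0$. This gives
$$\mu_N(E)\le\mu_N([0,n_0))+2\operatorname{mod}_{N,i}(E)\sup_{n\ge n_0}\frac{a_n(1+\tau_n)^3}{\pi_n}.$$
Let $N\to\infty$ and then $n_0\to\infty$. □

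We can now prove the criterion.

**Theorem 2.1.** *A schedule is convergent if and only if it satisfies (D1) and (D2).*

*In detail, under (D1) and (D2), every sequence generated by (2.1) from an admissible family converges strongly to the point $q\in\mathcal F$ that solves (1.1). If either condition fails, then convergence to $q$ fails for some sequence generated by an admissible family with finite values, with $C=H$ separable, $A=I$, $\gamma=1$ and $f$ constant.*

*Proof.* **Sufficiency.** Recall that (D2) gives $a_n\to0$. Fix $\varepsilon>0$. We claim that there is $\delta>0$ with the following property: whenever $g_n>\varepsilon$, there is an index $i$ such that
$$\sum_{k\in J}(d_k+a_k)\ge\delta\quad\text{for every $i$-complete interval }J\ni n.\tag{2.5}$$

Suppose not. Then for each $j$ there is $n_j$ with $g_{n_j}>\varepsilon$ such that, for every $i$, some $i$-complete interval $J_{j,i}\ni n_j$ has sum less than $1/j$. Passing to a subsequence, we may assume $y_{n_j}\rightharpoonup p$. We have $\|y_k-x_k\|\le d_k$ and $\|x_{k+1}-x_k\|\le d_k+O(a_k)$. So all the points $x_k$ and $z_{k,i}$ with $k\in J_{j,i}$ lie within $O(1/j)$ of $y_{n_j}$.

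Choose $k$ with $k,\sigma(k,i)\in J_{j,i}$, and put $v_j^i=x_{\sigma(k,i)}$. Then $v_j^i\rightharpoonup p$ and
$$\operatorname{dist}(v_j^i,T_iv_j^i)\le\|v_j^i-z_{k,i}\|\to0.$$
Thus $p\in\mathcal F$, and (1.1) gives $\langle v,p-q\rangle\le0$. This contradicts $g_{n_j}>\varepsilon$ and proves the claim.

Let $E_i$ be the set of $n$ for which (2.5) holds with the index $i$. The sequence $\Delta_k=(d_k+a_k)/\delta$ is a competitor for $\operatorname{mod}_{N,i}(E_i)$. By (2.2) and $\sum_kw_N(k)a_k^2\le1$, these moduli are bounded in $N$. So (D2) gives
$$\mu_N(\{n:g_n>\varepsilon\})\le\sum_{i=1}^m\mu_N(E_i)\longrightarrow0.$$
Since $\varepsilon$ is arbitrary and $\{g_n\}$ is bounded, $\sum_nw_N(n)a_n\max\{g_n,0\}\to0$. Now (2.3) and Lemmas 4(iii) and 5 show that $s_n\to0$.

**Necessity.** Take $A=I$ and $\gamma=1$ throughout. On $H=C=\mathbb R$, the data $T_ix=\{x\}$, $f=0$, $x_0=1$ give $x_n=\rho_n$ and $q=0$. The data $T_ix=\{0\}$, $f\equiv1$, $x_0=0$ give $x_{n+1}\ge a_n$ and $q=0$. It remains to treat the case where (D1) holds, $a_n\to0$, and (D2) fails for an index $i_0$.

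We shall steer the iterates along a curve of unit vectors that escapes to infinity in its coordinates. This device is familiar from Hundal's example [17].

*Step 1: one sequence $\Delta$ for infinitely many $N$.* There are $K>0$ and $\varepsilon\in(0,1)$ such that, for infinitely many $N$, we have a set $E_N$ and a competitor $\Delta^N$ for $\operatorname{mod}_{N,i_0}(E_N)$ with
$$\mu_N(E_N)\ge2\varepsilon,\qquad\sum_nw_N(n)(\Delta_n^N)^2\le K.$$
Put $N_0=0$ and $\Delta_0=1$. Once $\Delta$ is defined on $[0,N_{k-1}]$, use Lemma 4(iii) to choose one of these values $N=N_k>N_{k-1}$ with
$$\sum_{n\le N_{k-1}}w_{N_k}(n)(\Delta_n^2+a_n)\le\varepsilon.$$
Set $\Delta_n=\Delta_n^{N_k}$ for $N_{k-1}<n<N_k$, and $\Delta_{N_k}=1$. Then define
$$\theta_n=\min\big\{1,\ \inf\{\Delta(J):J\ni n,\ J\text{ is $i_0$-complete}\}\big\}.$$

An interval meeting $(N_{k-1},N_k)$ either lies inside it or contains one of its endpoints. Hence $\theta_n=1$ on $E_{N_k}\cap(N_{k-1},N_k)$. Consequently, for $N=N_1,N_2,\dots$,
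$$\sum_n\Delta_n=\infty,\qquad\sum_nw_N(n)\Delta_n^2\le K+1,\qquad\sum_nw_N(n)a_n\theta_n\ge\varepsilon.\tag{2.6}$$
A complete interval remains complete when an adjacent point is added. Therefore
$$|\theta_n-\theta_{n-1}|\le\Delta_{n-1}+\Delta_n,\qquad\theta_n\le\Delta([\sigma(n,i_0),n]).\tag{2.7}$$

*Step 2: the orbit.* Let $H=C=\mathbb R\oplus L^2(\mathbb R)$, $u=(1,0)$ and $f\equiv u$. Let $\varphi(t)=\sqrt2\,|\sin\pi t|$ on $[-1,0]$ and $\varphi=0$ elsewhere. Then $\|\varphi\|=1$ and $\|\varphi(\cdot-s)-\varphi(\cdot-t)\|\le\pi|s-t|$.

For a number $\delta\in(0,1)$ to be fixed later, define
$$\ell_n=\delta\sum_{k\le n}\Delta_k,\qquad e_n=\big(\sin(\delta\theta_n),\ \cos(\delta\theta_n)\,\varphi(\cdot-\ell_n)\big),$$
with $\ell_{-1}=0$ and $e_{-1}=e_0$. Each $e_n$ is a unit vector. Start from $x_0=u$ and use the two formulas of (2.1) with
$$z_{n,i}=t_{n,i}\|x_{\sigma(n,i)}\|\,e_n,\qquad t_{n,i}=1-\delta^2\min\{a_k:\sigma(k,i)=\sigma(n,i)\}.$$
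The minimum is over a finite set by Lemma 4(iii), and $1-\delta^2a_n\le t_{n,i}<1$.

By induction, $0<\|x_n\|\le1$, and $x_{n+1}$ is a nonnegative combination of $u,e_0,\dots,e_n$ in which $e_n$ has a positive coefficient. So the support of the $L^2$ component of $x_{n+1}$ has right endpoint $\ell_n$. Since $\ell_n\to\infty$, no point occurs infinitely often in the orbit.

*Step 3: the mappings.* Let $T_ix=\{z_{n,i}:x_{\sigma(n,i)}=x\}$ if this set is nonempty, and $T_ix=\{0\}$ otherwise. These sets are finite, $T_i0=\{0\}$, and $\|z\|<\|x\|$ whenever $z\in T_ix$ and $x\ne0$. Thus $F(T_i)=\{0\}$, Definition 1.1(i) holds, and $q=0$.

For Definition 1.1(ii), it suffices to show that $I-T_{i_0}$ is demiclosed at zero. Let $v_k\rightharpoonup p$ and $\operatorname{dist}(v_k,T_{i_0}v_k)\to0$. If $T_{i_0}v_k=\{0\}$ infinitely often, then $p=0$. Otherwise, for large $k$ we can write $v_k=x_{\sigma(n_k,i_0)}$ with $\|z_{n_k,i_0}-v_k\|\to0$. Each of these distances is positive, so $n_k\to\infty$.

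The $L^2$ component of $x_{\sigma(n,i_0)}$ vanishes to the right of $\ell_{\sigma(n,i_0)-1}$. By (2.7), this point is at most $\ell_n-\delta\theta_n$. Hence
$$\|z_{n,i_0}-x_{\sigma(n,i_0)}\|\ge\|z_{n,i_0}\|\,(\cos1)\Big(\int_{-\delta\theta_n}^0\varphi^2\Big)^{1/2}.$$
Since $\|z_{n,i_0}\|$ and $\theta_n$ lie in $[0,1]$, it follows that $\|z_{n_k,i_0}\|\theta_{n_k}\to0$. So the first coordinate of $z_{n_k,i_0}$ tends to zero. Its second coordinate tends weakly to zero because $\ell_{n_k}\to\infty$. Therefore $p=0$, and the family is admissible.

*Step 4: the orbit does not tend to zero.* Let $N$ run through $\{N_k\}$ and write $w=w_N$. The constants $K_1,K_2$ below do not depend on $N$ or $\delta$. Put
$$\eta_n=\|e_n-e_{n-1}\|,\qquad p_n=\langle x_n,e_{n-1}\rangle,\qquad\zeta_n=\|x_n-p_ne_{n-1}\|.$$
By (2.7), $\eta_n\le5\delta(\Delta_{n-1}+\Delta_n)$ for $n\ge1$, and $\eta_0=0$. Also $w(n)\le w(n-1)/\beta_*$, where $\beta_*=\inf\beta_n>0$. So (2.6) gives
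$$\sum_nw(n)\eta_n^2\le K_1\delta^2.\tag{2.8}$$

The number $\zeta_{n+1}$ is the distance from $x_{n+1}$ to the line $\mathbb Re_n$, which contains every $z_{n,i}$. Thus $\zeta_{n+1}\le a_n+\beta_n(\zeta_n+\eta_n)$. By Lemma 4(ii), the finitely supported sequence $Z_n=\sqrt{w(n-1)}\,\zeta_n$ satisfies
$$Z_0\le\sqrt{\rho_N},\qquad Z_{n+1}\le\sqrt{1-c}\;Z_n+\sqrt{w(n)}\,(a_n+\eta_n).$$
Take $\ell^2$ norms and use (2.8), $\rho_N\to0$ and $\sum_nw(n)a_n^2\to0$. We obtain
$$\sum_nw(n)\zeta_n^2\le\beta_*^{-1}\sum_nZ_n^2\le K_2\delta^2+o(1).\tag{2.9}$$

Since $\langle e_{n-1},e_n\rangle=1-\eta_n^2/2$ and $|p_n|\le1$,
$$\langle x_n,e_n\rangle\ge p_n-\tfrac12\eta_n^2-\zeta_n\eta_n\ge p_n-\eta_n^2-\zeta_n^2.$$
Moreover, $\langle z_{n,i},e_n\rangle\ge p_{\sigma(n,i)}-\delta^2a_n$ and $\langle u,e_n\rangle\ge\delta\theta_n/2$. Hence
$$p_{n+1}\ge(1-a_n)\widehat p_n+a_n\big(\tfrac12\delta\theta_n-\delta^2\big)-\eta_n^2-\zeta_n^2.$$
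Lemma 4(i), together with (2.6), (2.8) and (2.9), yields
$$\|x_N\|\ge p_N\ge\tfrac12\varepsilon\delta-(1+K_1+K_2)\delta^2-o(1).$$
For sufficiently small $\delta$ we get $\liminf_k\|x_{N_k}\|>0$. □

**Remark 2.2.** If $\sigma(n,1)=\dots=\sigma(n,m)$ for all $n$, the mappings constructed above coincide, and each $I-T_i$ is demiclosed at zero. Note also that Steps 2–4 apply to any nonnegative sequence $\Delta$ which, with its associated $\theta$, satisfies (2.6) for infinitely many $N$.

**Corollary 1.** *A schedule with bounded delays is convergent if and only if $a_n\to0$ and $\sum a_n=\infty$.*

*Proof.* Sufficiency follows from Theorem 2.1 and Lemma 7(i), (iii). Conversely, (D2) gives $a_n\to0$. Since $\rho_N\ge\prod_{n<N}(1-a_n)$, (D1) gives $\sum a_n=\infty$. □

Taking $\tau_n=0$ and the family $P_{T_1},\dots,P_{T_m}$, we recover [5, Theorem 2.1]. We turn to unbounded delays.

**Corollary 2.** *Let $a_n=(n+2)^{-\alpha}$ with $0<\alpha\le1$, fix weights with $b_{n,0}=\beta$ for all $n$, and let $\kappa>0$. All schedules with these parameters and $\tau_n\le\kappa\log(n+2)$ are convergent if and only if*
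$$\kappa<\frac{\alpha}{\log(1/\beta)}.$$
*If this inequality fails, there is a counterexample in which $T_1=\dots=T_m$ is single-valued and quasi-nonexpansive, with $I-T_1$ demiclosed at zero.*

*Proof.* Condition (D1) holds by Lemma 7(ii). Since $\sum_{n-\tau_n<k\le n}a_k\to0$, we have $1/\pi_n=O(n^{\kappa\log(1/\beta)})$. If $\kappa\log(1/\beta)<\alpha$, Lemma 7(iii) therefore gives (D2).

Now let $\kappa\log(1/\beta)\ge\alpha$. Put $k_0=0$ and $k_{j+1}=k_j+1+\lfloor\kappa\log(k_j+2)\rfloor$. For $i\ge1$ and $k_j\le n<k_{j+1}$, let $\sigma(n,i)=k_j$. Let $\Delta$ be the indicator of $\{k_0,k_1,\dots\}$. Every complete interval contains some $k_j$, so $\theta_n\equiv1$.

Suppose $k_{j+1}\le N$. The walk can enter $[k_j,k_{j+1})$ only at $k_{j+1}-1$, and from there it reaches $k_j$ only by always choosing $i=0$. Hence, for a constant $M$,
$$w_N(k_j)\le\beta^{\lfloor\kappa\log(k_j+2)\rfloor}w_N(k_{j+1}-1)\le M\,a_{k_{j+1}-1}\,w_N(k_{j+1}-1).$$
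At most one other block meets $[0,N)$, so $\sum_nw_N(n)\Delta_n^2\le M+1$. Since $\mu_N(\mathbb N_0)\to1$, (2.6) holds for all large $N$, and Remark 2.2 gives a counterexample.

In this example $z_{n,i}$ is constant on each block. The points $x_{k_j}$ are distinct, because their $L^2$ components have different supports. So the mapping is single-valued. □

Much longer delays are tolerated if they are steady.

**Corollary 3.** *Let $a_n=(n+2)^{-\alpha}$ with $0<\alpha\le1$, let $b_{n,0}=\beta$, and let $0<\nu<1$. For $i\ge1$ and $n\in B_j$, let $\sigma(n,i)=n-L_j$, where $L_j=\lfloor2^{j\nu}\rfloor$. This schedule is convergent if and only if*
$$2\nu<\alpha\le1-\nu.$$

*Proof.* From a site of $B_j$, a surviving walk makes a short move of length $1$ with probability $\beta$, and otherwise a long move of length $L_j+1$. Thus, even without killing, the expected number of visits to an interval of $l$ sites in $B_j$ is at most
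$$(1+l/L_j)/(1-\beta).\tag{2.10}$$

If $\alpha+\nu>1$, (2.10) shows that the expected sum of the $a_n$ along the unkilled walk is bounded in $N$. Now $\rho_N$ is the expectation of $\prod(1-a_n)$ along that walk. By Jensen's inequality $\inf\rho_N>0$, so (D1) fails. If $\alpha+\nu\le1$, then (D1) holds by Lemma 7(ii). We assume this from now on.

If $2\nu\ge\alpha$, then $\Delta_n=4(n+2)^{-\nu}$ is a competitor for $E=\mathbb N_0$, and $\Delta_n^2\le16a_n$. So $\operatorname{mod}_{N,i}(\mathbb N_0)\le16$, and (D2) fails.

Let $2\nu<\alpha$. Take $j$ large and write $L=L_j$. The constants below are independent of $j$ and $N$.

Suppose that $k,n\in B_j$ and $L^3\le n-k\le2L^3$. Put $g=\beta/(1-\beta)$ and $r=\lfloor(n-k)/(L+1+g)\rfloor$. Then $r$ is of order $L^2$, and $n-k-r(L+1)$ differs from $rg$ by $O(\sqrt r)$. By Lemma 3, with probability at least a constant times $1/L$, the unkilled walk from $n$ makes exactly $n-k-r(L+1)$ short moves before its $r$-th long move. It then arrives at $k$ after $O(L^2)$ moves. Since $2^{-j\alpha}L^2\to0$, it survives these moves with probability at least $1/2$. So the killed walk from $n$ visits $k$ with probability at least $c_1/L$, for some $c_1>0$.

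Now let $k\in B_j$ satisfy $k+2L^3<\min\{N,2^{j+1}\}$, and put $V=[k+L^3,k+L^3+L]$. The walk from $N-1$ cannot jump over $V$. Indeed, moves from $B_j$ have length at most $L+1$, and moves from later blocks land at or above $2^{j+1}-L_{j+1}-1\ge k+L^3$. Let $P$ be the probability of visiting $V$. Then $w_N(k)\ge c_1P/L$. Any long move from $[k,k+L]$ leaves that interval, so
$$\sum_{n=k}^{k+L}w_N(n)\le\frac P{1-\beta}\le c_2L\,w_N(k).\tag{2.11}$$

Let $\Delta$ be a competitor for $\operatorname{mod}_{N,i}(E)$. Call $n\in B_j$ regular if $n-L\ge2^j$ and $n+2L^3<\min\{N,2^{j+1}\}$. For regular $n\in E$ we have $1\le(L+1)\sum_{k=n-L}^n\Delta_k^2$. Multiply by $w_N(n)a_n$, sum, and use (2.11). The regular points of $E\cap B_j$ then have $\mu_N$-measure at most
$$c_3\,2^{-j\alpha}L^2\sum_kw_N(k)\Delta_k^2.$$
The other points of $B_j\cap[0,N)$ form at most two intervals of length $O(L^3)$. By (2.10), they have measure $O(2^{-j\alpha}L^2)$. Therefore
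$$\mu_N(E\cap B_j)\le c_4\,2^{-j(\alpha-2\nu)}\big(1+\operatorname{mod}_{N,i}(E)\big).$$
These bounds are summable in $j$, and the measure of any fixed initial segment tends to zero. This proves (D2). □

### 2.1. Application

For two frequently used classes of mappings, (D2) can be replaced by $a_n\to0$. Both classes contain the two one-dimensional examples in the proof of Theorem 2.1, so neither (D1) nor $a_n\to0$ can be dropped.

**Theorem 2.3.** *Suppose that a schedule satisfies (D1) and $a_n\to0$, and let $T_1,\dots,T_m$ be admissible. Then (2.1) converges strongly to $q$ in each of the following cases.*

(i) *There is $\omega>0$ such that $\|z-p\|^2\le\|x-p\|^2-\omega\|z-x\|^2$ for all $i$, $x\in C$, $z\in T_ix$ and $p\in\mathcal F$.*

(ii) *The $T_i$ are single-valued and nonexpansive, the weights $b_{n,i}=b_i$ do not depend on $n$, and $\{a_n\}$ is nonincreasing.*

*Proof.* (i) Put $r_n=\max_{1\le i\le m}\|z_{n,i}-x_{\sigma(n,i)}\|$. The right side of (2.4) gains the term $-c\omega r_n^2$. As in Lemma 6, $\sum_nw_N(n)(d_n^2+r_n^2)$ is bounded in $N$.

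Fix $\varepsilon>0$ and let $E=\{n:g_n>\varepsilon\}$. Then $d_n^2+r_n^2$ is bounded away from zero on $E$. Otherwise, Definition 1.1(ii) would give a point $p\in\mathcal F$ with $\langle v,p-q\rangle\ge\varepsilon$. Hence $\sum_{n\in E}w_N(n)$ is bounded. Since $a_n\to0$ and $w_N(n)\to0$ for fixed $n$, we get $\mu_N(E)\to0$. The proof ends as in Theorem 2.1.

(ii) We compare the iterates with Browder's curve, as Shioji and Takahashi [18] did without delays. The mapping $U=(b_0I+\sum_{i\ge1}b_iT_i)P_C$ is nonexpansive, and $F(U)=\mathcal F$ by Lemma 1. Apply Lemma 2 with $u=q+v$. By (1.1), $\xi_t\to q$. Moreover, $\xi_t-U\xi_t=tv_t$, where $v_t=u-U\xi_t\to v$.

With $R_n=\|x_n-\xi_t\|^2$, nonexpansiveness and convexity give
$$\|y_n-\xi_t\|^2+2t\langle v_t,y_n-\xi_t\rangle\le\|y_n-U\xi_t\|^2\le\widehat R_n.$$
Recall that $\{y_n\}$ is bounded and $\|x_{n+1}-y_n\|=O(a_n)$. Given $\varepsilon>0$, we can therefore fix $t$ so small that
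$$2g_n\le\varepsilon+(\widehat R_n-R_{n+1})/t+O(a_n).$$
Put $V_n=a_{n-1}R_n/t$, with $a_{-1}=a_0$. Then $V_n\to0$ and $\widehat V_n\to0$. Since $\{a_n\}$ is nonincreasing, $a_n\widehat R_n/t\le\widehat V_n$. By (2.3), the sequence $S_n=s_n+V_n$ satisfies
$$S_{n+1}\le(1-\lambda a_n)\widehat S_n+a_n(\gamma b\,S_n+2\varepsilon)$$
for large $n$. Lemma 5 gives $\limsup s_n\le2\varepsilon\max\{\lambda,1\}/(\lambda-\gamma b)$, and $\varepsilon$ is arbitrary. □

Case (i) can always be arranged by letting each processor average its output with its own input.

**Corollary 4.** *Let $T_1,\dots,T_m$ be admissible and $0<\nu<1$. Consider a schedule with $\tau_n\le n^\nu$ and $a_n=(n+2)^{-\alpha}$, where $0<\alpha\le1-\nu$. Then (2.1), applied to the mappings $\frac12(I+T_i)$, converges strongly to the solution of (1.1).*

*Proof.* The averaged family is admissible and has the same fixed point sets. By Lemma 1 it satisfies Theorem 2.3(i) with $\omega=1$. Condition (D1) follows from Lemma 7(ii). □

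Nonexpansive mappings and nonspreading mappings $T$ with a fixed point are quasi-nonexpansive, and $I-T$ is demiclosed at zero (see [19]). So the convergence assertions of Theorem 2.1 and Corollaries 1–4 apply to the mixed families of [5, Corollary 3].

We close with an example showing that the size of the delays alone does not decide convergence.

**Example 1.** Let $a_n=(n+2)^{-2/3}$ and $b_{n,0}=1/2$. By Corollary 3, the lag $\lfloor2^{0.3j}\rfloor$ on $B_j$, which is of order $n^{0.3}$, gives convergence for every admissible family. By Corollary 2, some delays bounded by $\frac23\log_2(n+2)$ destroy convergence for a suitable single-valued mapping. After the averaging in Corollary 4, every pattern of delays bounded by $n^{1/3}$ gives convergence.
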